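# Exact Onset of Random Matrix Behavior in Charge Conserving Qubit Circuits at Finite Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenphases of a random quantum circuit $U(t)$ acquire random matrix statistics as the depth $t$ grows. A basic diagnostic is the spectral form factor $u(k,t)=\langle|\mathrm{Tr}\,U(t)^k|^2\rangle$, whose random matrix value is the ramp $u=k$. We study it for qubit circuits with Haar random charge conserving gates, for every fixed $k$, in charge sectors whose density stays away from $0$ and $1$. For brickwork circuits on a $d$-dimensional torus of side $\ell$ we prove that, as $\ell\to\infty$ with $t/\ell^2\to\tau>0$,
$$u(k,t)\to k\prod_{p\in\mathbb Z^d\setminus 0}\big(1-e^{-4\pi^2|p|^2k\tau}\big)^{-1}.$$
In the same limit the traces of the powers of $U(t)$ become independent complex Gaussians. The $k$-th point of the ramp therefore forms at an explicit constant times $\ell^2/k$, with no logarithmic correction. For all-to-all circuits on $N$ qubits, with $N$ gates per step, the time needed to form the first $k$ points of the ramp is $\log N+O(1)$.

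## 1 Introduction and Summary

The spectral form factor of a chaotic system follows random matrix theory only after a certain time, called the ramp time or Thouless time. Gharibyan, Hanada, Shenker and Tezuka [1] proposed that in a local many-body system with a conservation law this is the diffusion time. For all-to-all interactions they proposed a time of order $\log N$.

Their analytic evidence in the conserving case came from the XXZ random circuit of [2]. It acts on $N$ qubits with occupation numbers $n_x\in\{0,1\}$. Its gates are independent and Haar distributed on the group $U(1)\times U(2)\times U(1)$ of two-qubit unitaries that conserve $n_x+n_y$. We consider two geometries.

* **Local circuit.** The sites form the torus $(\mathbb Z/\ell)^d$, with $\ell$ even and $N=\ell^d$. One time step has $2d$ layers. For each direction in turn, gates act on all even bonds and then on all odd bonds in that direction.
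* **2-local (all-to-all) circuit.** One time step has $N$ gates, each on an independent uniformly random pair of sites.

Let $U(t)$ be the circuit after $t$ steps, restricted to the sector $\mathcal H_r$ with $r$ particles. This sector has dimension $L=\binom Nr$. We set
$$u(k,t)=\big\langle|\mathrm{Tr}\,U(t)^k|^2\big\rangle .$$
A Haar random unitary gives $u=k$ for $k\le L$. Let $t_\epsilon(k)$ be the first time from which $|u(k,t)/k-1|\le\epsilon$ holds permanently.

The calculation in [1] treats $k=1$, where $u$ is a partition function of the Heisenberg ferromagnet. On a chain it gives $t_\epsilon(1)\gtrsim N^2$. The matching upper bound was inferred from numerics, which could not exclude an extra logarithm. For larger $k$ it was suggested that the time should not increase with $k$. These higher moments are the ones that display the ramp, and for qubits they are governed by an interacting replica problem. We solve that problem at the relevant time scales, at finite density.

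### 1.1 Summary of Results

Throughout, $k$, $d$ and $\rho_0\in(0,\frac12)$ are fixed, and
$$\rho=r/N\in[\rho_0,1-\rho_0].\tag{1}$$
Constants $c,C>0$ may depend on $k,d,\rho_0$. All statements are uniform in $\rho$. Define
$$\Theta(\tau)=\prod_{p\in\mathbb Z^d\setminus0}\big(1-e^{-4\pi^2|p|^2\tau}\big)^{-1}.$$

**Theorem 1.** *Consider the local circuit under (1), and fix $\tau_0>0$. As $\ell\to\infty$,*
$$u(k,t)=k\,\Theta(kt/\ell^2)+o(1)\qquad\text{uniformly in }t\ge\tau_0\ell^2 .$$
*If $t/\ell^2\to\tau\in(0,\infty)$, then $\mathrm{Tr}\,U(t)^j$, $1\le j\le k$, converge jointly, in distribution and in all moments, to independent circular complex Gaussians with variances $j\,\Theta(j\tau)$.*

The function $\Theta$ decreases continuously and strictly from $\infty$ to $1$. Hence, for each fixed $\epsilon>0$,
$$t_\epsilon(k)=\big(\Theta^{-1}(1+\epsilon)+o(1)\big)\,\frac{\ell^2}{k}.\tag{2}$$
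So the depth needed decreases like $1/k$. The elapsed time $k\,t_\epsilon(k)$ of the repeated circuit is asymptotically the same for every fixed $k$.

**Theorem 2.** *Consider the 2-local circuit under (1). There is a constant $s_0$ such that, for large $N$,*
$$|u(k,t)-k|\le Ce^{-c(t-\log N)}\qquad\text{for all }t\ge\log N+s_0 .$$
*Also $u(1,t)\ge1+(N-1)\big(1-\frac1{N-1}\big)^{Nt}$. Consequently $\max_{j\le k}t_\epsilon(j)=\log N+O(1)$ for each fixed $\epsilon>0$.*

The lower bound in Theorem 2 is that of [1], up to a factor of two in the unit of time. The new part is the upper bound for $k\ge2$.

In Section 2 we write the form factor as a trace over replicas. In Section 3 we show that a slowly decaying operator must pair the forward and backward replicas, and that the paired replicas are controlled by independent exclusion processes. In Section 4 we apply this at many length scales to prove Theorem 1. In Section 5 we prove Theorem 2. Two technical estimates are proved in the appendices.

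#### Other relevant work

The closest work is that of Friedman, Chan, De Luca and Chalker [3]. They attach to each qubit of a chain a neutral degree of freedom whose dimension tends to infinity. This reduces their form factor to $t\,u(1,t)$. They obtain $\Theta$ for $d=1$ by neglecting magnon interactions, and ask whether it is exact. The case $k=d=1$ of Theorem 1 shows that it is, at finite density. Winer and Swingle [4] obtained products of this kind from a hydrodynamic effective theory. Thus the form of the answer was predicted. Our contribution is a proof, for qubits, for all fixed $k$ and $d$, together with the joint law of the traces. That law deforms the theorem of Diaconis and Shahshahani [5] for Haar unitaries.

Hearth, Flynn, Chandran and Laumann [6] identified the Goldstone modes of the replica problem and conjectured that they set its spectral gap. Yada [7] determined the gap over all charge sectors for $2\le k\le O(\sqrt N)$. Per step it is of order $N^{-2}$ for $d=1$, $(N\log N)^{-1}$ for $d=2$, and $N^{-1}$ for $d\ge3$ and for all-to-all circuits. The extra slow modes occur in dilute sectors, which (1) excludes. Combined with the dimension $e^{O(N)}$ of the replica space, these gaps bound $t_\epsilon(k)$ by $O(N^3)$, $O(N^2\log N)$ and $O(N^2)$ respectively. A gap alone does not determine the form factor. We need to count and identify all the slow modes.

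Without a conservation law, the logarithmic time proposed in [1] now follows, for chains and all-to-all circuits at fixed $k$, from the relative error design bounds of Li [8]. For dual-unitary circuits the ramp was proved at fixed time in the thermodynamic limit by Bertini, Kos and Prosen [9].

Several of our tools are borrowed. Path comparison comes from [10]. Bounding the Heisenberg energy by the deficit in total spin comes from [11]. The commutator construction in Lemma 1 is of the kind used by Marvian [12]. The role of the diagonal gates in Lemma 2 is related to the encounter mechanism of [7]. Appendix A is a variant of the detectability lemma [13].

## 2 Spectral Form Factor and Replicas

### 2.1 The Moment Operator

Let $\Lambda$ be the set of sites. Let $\mathcal K$ be the space of operators on $\mathcal H_r^{\otimes k}$, with inner product $\langle\psi,\phi\rangle=L^{-k}\mathrm{Tr}\,\psi^\dagger\phi$. It is a subspace of $V^{\otimes N}$, where $V=\mathrm{End}((\mathbb C^2)^{\otimes k})$ has dimension $q=4^k$.

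The entries $\psi(A,B)$ are labeled by two $k\times N$ arrays of zeros and ones with all row sums $r$. We write $a_x,b_x\in\{0,1\}^k$ for their columns and call $(a_x,b_x)$ the *color* of $x$. A unit vector $\psi$ defines a probability distribution $\mathbb P_\psi(A,B)=L^{-k}|\psi(A,B)|^2$. We abbreviate $\langle\psi,O\psi\rangle$ to $\langle O\rangle_\psi$, and write $\{O\le w\}$ for a spectral subspace.

Averaging $\psi\mapsto G^{\otimes k}\psi G^{\dagger\otimes k}$ over a gate $G$ on $x,y$ gives an orthogonal projector $P_{xy}$. Put $h_{xy}=1-P_{xy}$. Let $M$ be the same average over one time step.

A permutation $\sigma\in\mathfrak S_k$ permutes the rows of an array, and we set $R_\sigma|A\rangle=|\sigma A\rangle$. The unitary maps $\mathcal R_{\pi\pi'}\psi=R_\pi\psi R_{\pi'}^{-1}$ commute with every $P_{xy}$. Moreover
$$\mathrm{Tr}_{\mathcal K}(\mathcal R_{\pi\pi'}M^t)=\Big\langle\prod_{\gamma\in\pi}\mathrm{Tr}\,U(t)^{|\gamma|}\prod_{\gamma\in\pi'}\overline{\mathrm{Tr}\,U(t)^{|\gamma|}}\Big\rangle,\tag{3}$$
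where the products run over cycles. Taking $\pi=\pi'$ to be a $k$-cycle gives $u(k,t)$.

We use three parts of the gate group. First, it contains the swap. If $S_{xy}$ exchanges the colors of $x$ and $y$, then $S_{xy}P_{xy}=P_{xy}S_{xy}=P_{xy}$. Therefore
$$1-S_{xy}\le2h_{xy},\qquad\|(1-S_{xy})\psi\|\le2\|h_{xy}\psi\|.\tag{4}$$

Second, it contains $e^{i\theta n_x}$, $e^{i\theta n_y}$ and $e^{i\theta n_xn_y}$. So vectors in the range of $P_{xy}$ are supported where
$$a_x\cdot a_x=b_x\cdot b_x,\qquad a_y\cdot a_y=b_y\cdot b_y,\qquad a_x\cdot a_y=b_x\cdot b_y .$$
Call $\{x,y\}$ a *conflict* if one of these equalities fails. Then
$$\mathbb P_\psi(\{x,y\}\text{ is a conflict})\le\|h_{xy}\psi\|^2.\tag{5}$$

Third, its complexified Lie algebra contains the operator $J_{xy}=|10\rangle\langle01|$, which moves a particle from $y$ to $x$. Write $\widehat O=\sum_{\alpha=1}^kO^{(\alpha)}$ for the sum of an operator over replicas. Since $P_{xy}\psi$ commutes with $\widehat J_{xy}$,
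$$\|[\widehat J_{xy},\psi]\|\le2k\|h_{xy}\psi\|.\tag{6}$$

### 2.2 Permutations of Sites

For $X\subset\Lambda$ define
$$K_X=\frac1{|X|}\sum_{\{x,y\}\subset X}h_{xy},\qquad\Gamma_X=\frac1{|X|}\sum_{\{x,y\}\subset X}(1-S_{xy})\le2K_X .$$
By (5), the expected number of conflicts inside $X$ is at most $|X|\langle K_X\rangle_\psi$.

We recall two facts valid in any unitary representation of the permutation group of $X$ [14]. Let $\nu_X$ act as $|X|-\lambda_1$ on the isotypic component with Young diagram $\lambda$. For qubits, $\nu_X$ is $|X|/2$ minus the total spin.

The sum of all transpositions acts on that component as the sum of the contents of $\lambda$. This is at most $\sum_i\binom{\lambda_i}2$, which is bounded both by $|X|(\lambda_1-1)/2$ and by $\binom{\lambda_1}2+\binom{|X|-\lambda_1}2$. Hence
$$\Gamma_X\ge\nu_X/2,\qquad\Gamma_X\ge\nu_X(1-\nu_X/|X|).\tag{7}$$

*Young's rule* says that $\{\nu_X\le n\}$ is spanned by the vectors that are symmetric in $X\setminus Y$ for some $Y$ with $|Y|\le n$. For functions of a binary string on $X$ with fixed particle number, such vectors are polynomials of degree at most $n$.

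Finally, a polynomial of degree $n$ in the entries of an array, symmetric under permuting columns within certain blocks, is a polynomial of degree at most $n$ in the numbers of columns of each type in each block. To see this, average each monomial over those permutations.

## 3 Structure of Slowly Decaying Operators

The three lemmas of this section do not depend on the geometry.

### 3.1 Distinguishing the Replicas

Let $\mathbf e_\alpha$ be the column with a single $1$, in row $\alpha$. Call $X$ *$\delta$-rich* if, for each $\alpha$, at least $\delta|X|$ of its sites have $a_x=\mathbf e_\alpha$.

**Lemma 1.** *For each $\eta>0$ there is $\delta\in(0,1)$ such that, for large $N$, every unit $\psi\in\mathcal K$ with $\langle K_\Lambda\rangle_\psi\le\delta N$ satisfies $\mathbb P_\psi(\Lambda\text{ is }\delta\text{-rich})\ge1-\eta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\delta\to0$. Average each state $|\psi\rangle\langle\psi|$ over site permutations. Pass to a subsequence along which $\rho$ and all reduced states on finitely many sites converge.

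The quantum de Finetti theorem [15] says that a consistent family of permutation invariant states on the spaces $V^{\otimes m}$ has the form $\int\gamma^{\otimes m}d\mu(\gamma)$. Apply it to the limits. The energy assumption gives $\mathrm{tr}(h_{12}\,\gamma\otimes\gamma)=0$ for $\mu$-almost every $\gamma$. By (4), $\gamma\otimes\gamma$ is supported on symmetric tensors, so $\gamma$ is pure. It is therefore given by an operator $v\in V$ such that $v\otimes v$ commutes with all $G^{\otimes k}$.

By convergence of moments, the empirical distribution of the columns $a_x$ converges in law to $p_v(a)\propto\sum_b|v(a,b)|^2$. All row sums equal $r$. So, almost surely, each coordinate has mean in $[\rho_0,1-\rho_0]$ under $p_v$. Let $\mathcal A$ be the support of $p_v$. We claim that $\mathcal A=\{0,1\}^k$.

Take two sites $x,y$ and $m=|\mathcal A|$ control sites. For a control site $u$ and a function $g$ of the control occupations,
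$$[n_un_x,\;gJ_{xy}]=n_u\,gJ_{xy}.$$
So every $gJ_{xy}$ lies in the complex Lie algebra generated by the gates. The map $O\mapsto\widehat O$ preserves commutators. Hence $\widehat{gJ_{xy}}$ commutes with $v^{\otimes(m+2)}$ and preserves its range. Vectors in that range are supported on $\mathcal A^{m+2}$.

Choose $w$ in the range of $v$ with support exactly $\mathcal A$; a generic vector will do. Let $Z$ be a control array whose columns list $\mathcal A$. Fix $\alpha$, and let $g$ be the indicator of the string in row $\alpha$ of $Z$. Take any $a,a'\in\mathcal A$ with $a_\alpha=0$ and $a'_\alpha=1$. Consider the component of $\widehat{gJ_{xy}}\,w^{\otimes(m+2)}$ at $(Z,\,a+\mathbf e_\alpha,\,a'-\mathbf e_\alpha)$.

A replica $\beta\ne\alpha$ can contribute only if rows $\alpha$ and $\beta$ of $Z$ agree. But then $a_\beta=0$, so replica $\beta$ ends with no particle at $x$ and contributes nothing. The component is therefore $w(a)w(a')\prod_{z\in\mathcal A}w(z)\neq0$. Thus $a+\mathbf e_\alpha$ and $a'-\mathbf e_\alpha$ belong to $\mathcal A$. Both values of each coordinate occur in $\mathcal A$, so $\mathcal A$ is closed under all bit flips. This proves the claim.

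It follows that $\min_\alpha p_v(\mathbf e_\alpha)>0$ almost surely. The counterexamples, however, force this minimum to vanish with probability at least $\eta$. ∎

### 3.2 Pairing the Replicas

Call $x$ a *$\sigma$-defect* if $b_x\ne\sigma a_x$. When $\sigma$ is the identity we simply say *defect*.

**Lemma 2.** *Suppose $X$ is $\delta$-rich, $|X|\ge2$, and $X$ contains $\kappa$ conflicts. Then for some $\sigma\in\mathfrak S_k$ it contains at most $8k\kappa/(\delta^2|X|)$ $\sigma$-defects.*

*Proof.* Put $\Delta=4\kappa/(\delta|X|)$. The claimed bound is $2k\Delta/\delta$, which is trivial unless $k\Delta<\delta|X|/2$. Assume this inequality.

For each $\alpha$, at least $\delta|X|/2$ sites with $a_x=\mathbf e_\alpha$ belong to at most $\Delta$ conflicts. Among them we can successively choose sites $x_1,\dots,x_k$, one for each $\alpha$, with no conflict between any two.

Since $\Delta<|X|-1$, each $x_\alpha$ has a partner with which it is not in conflict. So $b_{x_\alpha}$ is a unit column. These columns are mutually orthogonal, and hence $b_{x_\alpha}=\mathbf e_{\sigma(\alpha)}$ for a permutation $\sigma$. If $y$ conflicts with none of the $x_\alpha$, then $(b_y)_{\sigma(\alpha)}=(a_y)_\alpha$ for all $\alpha$. This leaves at most $k\Delta$ $\sigma$-defects. ∎

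### 3.3 Comparison with Exclusion Processes

Define an involution $s^\alpha_{xy}$ on pairs $(A,B)$ as follows. If neither $x$ nor $y$ is a defect, exchange the entries at $x$ and $y$ in row $\alpha$ of both arrays. Otherwise do nothing. Let $\chi_m$ project onto pairs with at most $m$ defects. In particular, $\chi_0$ takes the diagonal part of an operator.

**Lemma 3.** *For any set $\mathcal E$ of pairs of sites and any $\psi\in\mathcal K$,*
$$\sum_{\{x,y\}\in\mathcal E}\sum_\alpha\|(1-s^\alpha_{xy})\chi_m\psi\|^2\le C\sum_{\{x,y\}\in\mathcal E}\|h_{xy}\psi\|^2+C(m+1)^2\|\psi\|^2 .$$

The last term does not grow with $|\mathcal E|$. This is what makes the lemma useful for long range exchanges.

*Proof.* Order each pair in $\mathcal E$. Up to a factor of two, the left side is a sum over $(A,B)$ with at most $m$ defects, none at $x$ or $y$, whose row $\alpha$ has $0$ at $x$ and $1$ at $y$. Let $(A',B')=s^\alpha_{xy}(A,B)$. Expanding the commutator gives
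$$[\widehat J_{xy},\psi](A',B)=\psi(A,B)-\psi(A',B')+\sum_{\beta\ne\alpha}\big(\psi(A'_\beta,B)-\psi(A',B_\beta)\big).$$
Here $A'_\beta$ is $A'$ with a particle in row $\beta$ moved from $x$ to $y$. Similarly $B_\beta$ is $B$ with a particle in row $\beta$ moved from $y$ to $x$. Impossible moves are omitted.

Solve for $\psi(A,B)-\psi(A',B')$, square, and sum. For given $x,y$, the pair $(A',B)$ determines $\alpha$ and $A$. So the commutator terms are bounded by (6).

Each pair of arrays in the sum over $\beta$ has at most $m+2$ defects, among them $x$ and $y$. Together with $x,y,\alpha,\beta$ and the type of term, it determines $(A,B)$. It therefore occurs at most $2k^2(m+2)^2$ times in the entire sum. ∎

## 4 Local XXZ Circuit and Diffusion

Put $H=\ell^2\sum_eh_e$, where the sum runs over the bonds of the torus. We call $\langle H\rangle_\psi$ the energy of a unit vector $\psi$.

### 4.1 Reduction to Paired States

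Regard $\Lambda$ as a cube and let $\mathcal Q_0=\{\Lambda\}$. Obtain $\mathcal Q_{i+1}$ by halving each box of $\mathcal Q_i$ as evenly as possible, cycling through the directions. For $i\le i_{\max}=d\lfloor\log_2\ell\rfloor$ there are $2^i$ boxes, with sides comparable to $\ell2^{-i/d}$.

The operator $h_{xy}$ is the conjugate of $h_e$, for the last bond $e$ of a path from $x$ to $y$, by the swaps on the other bonds. So (4) gives $\|h_{xy}\psi\|\le2\sum_{e\in\rm path}\|h_e\psi\|$. In a box $Q$ with longest side $\ell_Q$, use paths that change one coordinate at a time, in order. They have length at most $d\ell_Q$, and each bond lies on at most $\ell_Q|Q|$ of them. Cauchy–Schwarz gives $K_Q\le C\ell_Q^2\sum_{e\subset Q}h_e$. Hence
$$\sum_{Q\in\mathcal Q_i}K_Q\le C\,2^{-2i/d}H.\tag{8}$$

Set $E_*=(\log N)^{d+2}$, and let $I$ be the least integer with $2^{I/d}\ge(\log N)^{d+3}$. Diagonal operators are functions of $A$. On them, let $\nu_Q^\alpha$ be the operator $\nu_Q$ for the action that permutes row $\alpha$ only. These operators commute, because our boxes are nested or disjoint. Define
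$$W=\sum_{\alpha=1}^k\sum_{i=0}^I2^{i/d}\sum_{Q\in\mathcal Q_i}\nu_Q^\alpha .$$

**Lemma 4.** *For each $\eta>0$ there is $C_\eta$ such that the following holds for large $N$ and $1\le E\le E_*$. Every unit $\psi$ of energy at most $E$ is within distance $\eta$ of a vector $\sum_\sigma g_\sigma R_\sigma^{-1}$, where each $g_\sigma$ is diagonal, $\|g_\sigma\|\le1$ and $g_\sigma\in\{W\le C_\eta E\}$.*

*Proof.* By (8), $\langle K_\Lambda\rangle_\psi\le CE$. Fix $\eta'>0$. By Lemma 1 there is a fixed $\delta$ such that $\Lambda$ is $2\delta$-rich with probability at least $1-\eta'$. In the next three steps, boxes belong to $\mathcal Q_I$. There are $(\log N)^{O(1)}$ of them, of comparable sizes.

*All boxes are rich.* Fix $\alpha$ and $Q$. Let $\iota_x$ be the indicator of $a_x=\mathbf e_\alpha$, and let $D$ be the average of $\iota_x-\iota_y$ over $x\in Q$, $y\in\Lambda$. The function $\phi=D(\iota_x-\iota_y)$ satisfies $|\phi|\le1$ and $|\phi+\phi\circ S_{xy}|\le1/|Q|$. By (4), the expectations of $\phi$ and $\phi\circ S_{xy}$ differ by at most $4\|h_{xy}\psi\|$. Averaging over $x,y$ and using Cauchy–Schwarz gives
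$$\mathbb E_\psi D^2\le\frac1{2|Q|}+C\sqrt{E/|Q|}\,.$$
By Chebyshev's inequality and a union bound, all boxes are $\delta$-rich with probability at least $1-\eta'-o(1)$.

*Each box has a pairing.* By Lemma 2, a rich box that has a $\sigma$-defect for every $\sigma$ contains at least $\delta^2|Q|/8k$ conflicts. By (5) and (8), the probability that such a box exists is at most
$$8k\delta^{-2}\sum_Q\langle K_Q\rangle_\psi\le C\delta^{-2}2^{-2I/d}E=o(1).$$

*The pairings agree.* Suppose rich boxes $Q,Q'$ have pairings with $\sigma(\alpha)\ne\sigma'(\alpha)$. Then any $x\in Q$ and $y\in Q'$ with $a_x=a_y=\mathbf e_\alpha$ are in conflict. That makes at least $\delta^2|Q||Q'|$ conflicts, while their expected total is at most $CNE$. So this event also has probability $o(1)$.

Thus, with probability at least $1-2\eta'$, we have $B=\sigma A$ for some $\sigma$. Richness makes $\sigma$ unique. Put $f_\sigma=\chi_0(\psi R_\sigma)$, so that $f_\sigma(A)=\psi(A,\sigma A)$. The entries of $\sum_\sigma f_\sigma R_\sigma^{-1}$ are $\psi(A,B)\cdot\#\{\sigma:B=\sigma A\}$. Therefore
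$$\Big\|\psi-\sum_\sigma f_\sigma R_\sigma^{-1}\Big\|\le k!\sqrt{2\eta'} .\tag{9}$$

Now apply Lemma 3 to $\psi R_\sigma$, with $m=0$ and with $\mathcal E$ the pairs lying in a common box of $\mathcal Q_i$. Dividing by the box volume and using (7) and (8),
$$\sum_\alpha\sum_{Q\in\mathcal Q_i}\langle f_\sigma,\nu_Q^\alpha f_\sigma\rangle\le C2^{-2i/d}E+C2^i/N .$$
Multiply by $2^{i/d}$ and sum over $i\le I$. This gives $\langle f_\sigma,Wf_\sigma\rangle\le CE$. Let $g_\sigma$ be the projection of $f_\sigma$ onto $\{W\le C_\eta E\}$. Then $\|f_\sigma-g_\sigma\|^2\le C/C_\eta$. Choose $\eta'$ small and $C_\eta$ large. ∎

### 4.2 Counting the Slow Modes

The next bound rules out a logarithmic correction to the ramp time. It includes the magnon bound states discussed in [1].

**Lemma 5.** *For each $s>0$, $\mathrm{Tr}_{\mathcal K}\,e^{-sH}$ stays bounded as $N\to\infty$.*

*Proof.* Let $\mathcal N(E)=\dim\{H\le E\}$. It suffices to show that $\mathcal N(E)\le C_se^{sE/2}$ for large $N$ and $1\le E\le d\ell^{d+2}$, since $\|H\|\le d\ell^{d+2}$.

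*Low energies, $E\le E_*$.* Lemma 4 with $\eta=1/2$ gives $\mathcal N(E)\le k!\dim\{W\le w\}$, where $w=C_{1/2}E$. Since $w<2^{I/d}$, every box of $\mathcal Q_I$ has maximal spin in every replica on this subspace. Maximal spin occurs with multiplicity one.

Now couple these spins two at a time up the binary tree of boxes. The Clebsch–Gordan series has no multiplicities, and the particle number of each replica is fixed. So the nonnegative integers $\nu_Q^\alpha$ determine a vector up to a scalar. For every $s'>0$ we obtain
$$\dim\{W\le w\}\le e^{s'w}\prod_{i\ge0}\big(1-e^{-s'2^{i/d}}\big)^{-k2^i}.$$
The product converges. Take $s'=s/(2C_{1/2})$.

*High energies, $E>E_*$.* Choose $i\le i_{\max}$ with $2^i$ comparable to $E^{d/(d+2)}$. We now use the operators $\nu_Q$ on $\mathcal K$ that come from permuting whole colors. By (7) and (8), $\sum_{Q\in\mathcal Q_i}\nu_Q\le C2^{-2i/d}H$. The min-max principle gives $\mathcal N(E)\le\dim\{\sum_Q\nu_Q\le n\}$ for an integer $n\le CE^{d/(d+2)}$.

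By Young's rule, this space is spanned by vectors that are symmetric in each box after at most $n$ sites are removed in total. The symmetric tensors on one box have dimension at most $(N+1)^q$. Hence
$$\mathcal N(E)\le(N+1)^nq^n(N+1)^{q2^i}\le\exp\big(CE^{d/(d+2)}\log N\big)\le\exp(CE/\log N).\qquad∎$$

The brickwork operator $M$ is a product of projectors and is not a function of $H$. The following comparison, proved in Appendix A, is enough.

**Lemma 6.** *For integers $t\ge1$,*
$$\|M^t\|_1\le\mathrm{Tr}_{\mathcal K}\,e^{-ctH/\ell^2},\qquad c\,\ell^{-2}M^\dagger HM\le1-M^\dagger M .$$

### 4.3 Free Magnons

Let $z_x=(n_x-\rho)/\sqrt{\rho(1-\rho)}$. For functions $f_j$ on $\Lambda$, define the diagonal operator
$$F[f_1,\dots,f_n]=N^{-n/2}\sum_{x_1,\dots,x_n\ \rm distinct}\ \prod_jf_j(x_j)z_{x_j}.$$
Let $\mathbf p$ be a finite multiset of nonzero vectors in $\mathbb Z^d$, with multiplicities $m_p$. Define $F_{\mathbf p}$ by inserting the plane waves $e^{2\pi ip\cdot x/\ell}$, $p\in\mathbf p$, and dividing by $(\prod_pm_p!)^{1/2}$. The empty multiset gives $F_\emptyset=1$.

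The *magnon states* and their energies are
$$\Psi=(F_{\mathbf p_1}\otimes\dots\otimes F_{\mathbf p_k})R_\sigma,\qquad\varepsilon(\Psi)=4\pi^2\sum_\alpha\sum_{p\in\mathbf p_\alpha}|p|^2 .$$
Their labels $(\mathbf p_1,\dots,\mathbf p_k,\sigma)$ do not depend on $N$. We prove the following in Appendix B.

**Lemma 7.**

*(a) The Gram matrix of any fixed finite set of magnon states tends to the identity.*

*(b) For each fixed label, $\sup_{t\ge0}\|M^t\Psi-e^{-\varepsilon(\Psi)t/\ell^2}\Psi\|\to0$.*

*(c) For fixed $w,\eta>0$ there is $E_1$ such that, for large $N$, every unit vector of $\{W\le w\}$ is within $\eta$ of the span of the magnon states with $\sigma=\mathrm{id}$ and $\varepsilon\le E_1$.*

### 4.4 Calculating $\langle|\mathrm{Tr}\,U(t)^k|^2\rangle$

We now prove Theorem 1. Put $t_0=\lfloor\tau_0\ell^2/2\rfloor$; constants here may depend on $\tau_0$. Lemmas 5 and 6 give $\|M^{t_0}\|_1\le C_0$. Fix $\eta>0$. Let $\Pi$ project onto the span of the magnon states with $\varepsilon\le E_1$, where $E_1$ is a large constant depending on $\eta$.

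Let $\psi$ be any unit vector. Telescoping the second inequality of Lemma 6 gives a time $s\le t_0$ at which $\phi=M^s\psi$ satisfies $\langle\phi,H\phi\rangle\le C$. Either $\|\phi\|\le\eta$, or $\phi/\|\phi\|$ has energy at most $C/\eta^2$. In the second case apply Lemma 4 and then Lemma 7(c). In both cases $\phi$ is within $2\eta$ of the range of $\Pi$, if $E_1$ is large enough.

By Lemma 7(a,b), $\sup_t\|(1-\Pi)M^t\Pi\|\to0$. Since $M$ is a contraction, $\|(1-\Pi)M^t\|\le3\eta$ for all $t\ge t_0$ and large $N$. For $t\ge2t_0$ it follows that
$$\|(1-\Pi)M^t\|_1\le\|(1-\Pi)M^{t-t_0}\|\,\|M^{t_0}\|_1\le3\eta C_0 .\tag{10}$$

The map $\mathcal R_{\pi\pi'}$ permutes the magnon states and preserves $\varepsilon$, so it commutes with $\Pi$. It permutes the multisets $\mathbf p_\alpha$ by $\pi$ and sends $\sigma$ to $\pi\sigma\pi'^{-1}$. By Lemma 7(a,b), uniformly in $t$,
$$\mathrm{Tr}(\mathcal R_{\pi\pi'}\Pi M^t)=\sum_{\text{fixed labels},\ \varepsilon\le E_1}e^{-\varepsilon t/\ell^2}+o(1).$$
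The sum of $e^{-\varepsilon\tau_0}$ over all labels is $k!\,\Theta(\tau_0)^k<\infty$. So removing the cutoff changes the right side by at most $\eta$ when $E_1$ is large.

A label is fixed exactly when $\sigma\pi'\sigma^{-1}=\pi$ and $\mathbf p_\alpha$ is constant on each cycle of $\pi$. The sum over the multiset on a cycle of length $j$ is $\Theta(jt/\ell^2)$. Let $\pi$ and $\pi'$ have $m_j$ and $m'_j$ cycles of length $j$. The number of admissible $\sigma$ is $\prod_j\delta_{m_jm'_j}\,j^{m_j}m_j!$. Since $\eta$ was arbitrary, (3) and (10) give
$$\Big\langle\prod_j(\mathrm{Tr}\,U^j)^{m_j}\,\overline{(\mathrm{Tr}\,U^j)}^{\,m'_j}\Big\rangle=\prod_j\delta_{m_jm'_j}\,m_j!\,\big(j\,\Theta(jt/\ell^2)\big)^{m_j}+o(1),\tag{11}$$
uniformly in $t\ge\tau_0\ell^2$.

The number of replicas was arbitrary, so this covers all moments with $\sum jm_j=\sum jm'_j$. The remaining moments vanish, because the law of a gate is invariant under an overall phase. The right side of (11) lists the moments of independent circular complex Gaussians, and these determine their law. This proves Theorem 1. ∎

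## 5 2-local XXZ Circuit

Write $K=K_\Lambda$. The average of $P_{xy}$ over pairs is $1-2K/(N-1)$, so
$$0\le M^t=\Big(1-\frac{2K}{N-1}\Big)^{Nt}\le e^{-2tK}.$$
For $k=1$, the operators $n_x-n_y$ span $N-1$ eigenvectors of $M$ with eigenvalue $(1-\frac1{N-1})^N$. Together with the identity they give the lower bound in Theorem 2.

Let $\Pi_0$ project onto the span of the $R_\sigma$. These are $k!$ linearly independent null vectors of $K$. For a $k$-cycle $\pi$, the map $\mathcal R_{\pi\pi}$ permutes them and fixes exactly $k$. Therefore
$$|u(k,t)-k|\le\mathrm{Tr}(e^{-2tK}-\Pi_0).\tag{12}$$

Lemmas 1 and 2, with (5) and Markov's inequality, give the following statement for each $\eta>0$ and large $N$.

> $(*)$ If $\|\psi\|=1$ and $\langle K\rangle_\psi\le E\le\sqrt N$, then with probability at least $1-2\eta$ the set $\Lambda$ is rich and, for some $\sigma$, has at most $C_\eta E$ $\sigma$-defects.

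#### Estimating the gap

Fix a small $\eta$, and then a small constant $E_0$ with $C_\eta E_0<1$. If $\langle K\rangle_\psi\le E_0$, then $(*)$ implies (9) with $\eta'=\eta$. Lemma 3 and (7) give
$$\sum_\alpha\langle f_\sigma,\nu_\Lambda^\alpha f_\sigma\rangle\le C(E_0+1/N).$$
The operator $\sum_\alpha\nu^\alpha_\Lambda$ has integer spectrum, and its kernel consists of constants. So for small $\eta$ and $E_0$, $\psi$ is within $1/2$ of the range of $\Pi_0$. Hence
$$K\ge E_0(1-\Pi_0).\tag{13}$$

#### Estimating the multiplicities

The operator $K$ commutes with site permutations. Let $\lambda$ be a Young diagram with $\lambda_1=N-n$. We claim that, for $E\ge1$,
$$\text{the multiplicity of }\lambda\text{ in }\{K\le E\}\text{ is at most }Cq^nE^C.\tag{14}$$
Every copy of $\lambda$ contains a nonzero vector symmetric in the last $N-n$ sites, so it suffices to count such vectors. For $E>\sqrt N$, the trivial bound $q^n(N+1)^q$ proves (14).

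Suppose $E\le\sqrt N$. Take $\eta=1/8$ and $m=\lceil C_\eta E\rceil$, and define $\Phi\psi=(\chi_m(\psi R_\sigma))_{\sigma\in\mathfrak S_k}$. By $(*)$, $\|\Phi\psi\|^2\ge3/4$ for unit $\psi\in\{K\le E\}$.

Freeze the defect set $X$ and its colors. The maps $s^\alpha_{xy}$ then generate an action of the permutations of $\Lambda\setminus X$ on row $\alpha$. On each such block put $\tilde\nu=\sum_\alpha\nu^\alpha_{\Lambda\setminus X}$. Since $|X|\le m\le N/2$, Lemma 3 and (7) give
$$\langle\Phi\psi,\tilde\nu\,\Phi\psi\rangle\le CE+C(m+1)^2/N\le C'E .$$
So $\Phi$, followed by projection onto $\{\tilde\nu\le m'\}$ with $m'=2C'E$, is injective on $\{K\le E\}$. This map commutes with site permutations.

It remains to count vectors in the target that are symmetric in the last $N-n$ sites. Specify $\sigma$, the colors of the first $n$ sites, and the number of defects of each color among the others. There are at most $k!\,q^n(m+1)^q$ choices. For each choice the vector is a symmetric polynomial of degree at most $m'$ in the remaining columns. By Section 2.2 it is a polynomial of degree at most $m'$ in $2^k$ column counts. This leaves at most $(m'+1)^{2^k}$ dimensions and proves (14).

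#### Adding up the representations

By (14), the sum of $e^{-2E}$ over the copies of $\lambda$, with $E$ their $K$-eigenvalues, is at most $Cq^n$. With (13), the trivial representation contributes at most $Ce^{-2E_0(t-1)}$ to (12).

Now let $n\ge1$. Only diagrams with at most $q$ rows occur. Their dimensions sum to at most $\binom Nnq^n$, since a standard tableau is determined by the row of each entry. On these representations (7) gives
$$2K\ge\max\{n/2,\;n(1-n/N)\}.$$
For $t=1+\log N+s$ with $s\ge0$, they contribute at most
$$C\binom Nnq^{2n}N^{-n(1-n/N)}e^{-sn/2}\le C\Big(eq^2\,\frac{N^{n/N}}n\,e^{-s/2}\Big)^n .$$
The function $N^{n/N}/n$ is log-convex in $n$. It is at most $2$ at $n=1$ and at $n=N$, and hence in between. Once $s$ exceeds a constant, the sum over $n\ge1$ is at most $Ce^{-s/2}$. Inserting these bounds in (12) proves Theorem 2. ∎

## 6 Closing Remarks

At finite density and diffusive times, the slow modes of the local replica problem are $k!$ copies of a gas of free magnons, with one species for each replica. The ramp counts the $k$ pairings that commute with a cyclic shift. Its enhancement $\Theta(kt/\ell^2)$ counts the magnon states that the shift preserves.

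Our results concern circuits with independent gates, a fixed number of replicas and the density range (1). They do not reach the plateau, where $k$ is exponentially large. They also do not cover Floquet circuits of fixed depth, or the time independent Hamiltonians studied numerically in [1]. Theorem 1 gives a ratio $u(k,t)/k$ that depends on $k$ and $t$ only through $kt$. This is consistent with the prediction [3, 4] that the same curve, with a different diffusion constant, describes fixed depth and $k$ of order $\ell^2$. A proof would require estimates uniform in $k$, which the compactness argument of Lemma 1 does not give.

## A From the Brickwork to the Hamiltonian

We prove Lemma 6. We work on $V^{\otimes N}$ and then restrict to $\mathcal K$, which all the operators preserve.

For a bond $e$, define its backward cone within one time step as follows. Start from the two sites of $e$. Go through the layers from last to first, adding every gate that touches the sites reached so far. Let $M_e$ be the ordered product of the projectors in the cone. It has at most $g=g(d)$ factors, one of which is $P_e$.

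Apply these factors successively to $\phi_0$, obtaining $\phi_1,\phi_2,\dots$. One of these vectors is annihilated by $h_e$. Hence
$$\|h_eM_e\phi_0\|^2\le\Big(\sum_j\|\phi_j-\phi_{j-1}\|\Big)^2\le g\big(\|\phi_0\|^2-\|M_e\phi_0\|^2\big).$$
With $c_0=\log(1+1/g)$, this says $M_e^\dagger e^{c_0h_e}M_e\le1$.

Divide the bonds into a bounded number of classes, so that cones in one class occupy disjoint sets of sites. For a class $\mathcal C$ put $H_{\mathcal C}=\sum_{e\in\mathcal C}h_e$. A gate outside these cones commutes with $H_{\mathcal C}$ and with all cone gates applied after it. Thus $M=M'\prod_{e\in\mathcal C}M_e$, where $M'$ is a contraction commuting with $H_{\mathcal C}$. Taking the tensor product of the inequalities for the individual cones gives
$$M^\dagger e^{c_0H_{\mathcal C}}M\le1.\tag{15}$$
Using $e^x\ge1+x$ and averaging over classes proves the second inequality of Lemma 6.

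Equation (15) also says $\|e^{c_0H_{\mathcal C}/2}M\|\le1$, so $MM^\dagger\le e^{-c_0H_{\mathcal C}}$. The logarithm is operator monotone. For $\zeta>0$ we get
$$\log(MM^\dagger+\zeta)\le\log(e^{-c_0H_{\mathcal C}}+\zeta).$$
Average over classes, apply the min-max principle, and let $\zeta\to0$. The $j$-th largest singular value of $M$ is then at most $e^{-cE_j/\ell^2}$, where $E_j$ is the $j$-th smallest eigenvalue of $H$. Hölder's inequality for Schatten norms, $\|M^t\|_1\le\|M\|_t^t$, proves the first inequality. ∎

## B Estimates for Magnon States

We prove Lemma 7. Constants here may depend on the fixed labels.

### B.1 Orthogonality and Completeness

On diagonal operators, our norm is the $L^2$ norm for $k$ independent uniformly random configurations of $r$ particles. In one replica put $Y(f)=N^{-1/2}\sum_xf(x)z_x$.

We use the central limit theorem for sampling without replacement [16]. For finitely many uniformly bounded functions whose empirical covariances converge, the variables $Y(f)$ converge jointly, with all moments, to centered Gaussians with those covariances. For plane waves and indicators of boxes at a fixed level, the limit is white noise $\xi$ on the unit torus with its constant mode removed.

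Inclusion–exclusion over coinciding points gives
$$F[f_1,\dots,f_n]=\sum_{\mathcal P}\prod_{\mathcal I\in\mathcal P}(-1)^{|\mathcal I|-1}(|\mathcal I|-1)!\;N^{-|\mathcal I|/2}\sum_xz_x^{|\mathcal I|}\prod_{j\in\mathcal I}f_j(x),$$
where $\mathcal P$ runs over partitions of $\{1,\dots,n\}$. Singletons give $Y(f_j)$. Blocks of size at least three are $O(N^{-1/2})$. Since $z_x^2-1$ is a bounded multiple of $z_x$, a pair converges to $-\int f_if_j$ in every $L^p$, $p<\infty$.

This is Wick's formula. So $F_{\mathbf p}$ converges, jointly with the $Y$'s and with all moments, to the normalized Wick product of the corresponding Fourier modes of $\xi$. These Wick products form an orthonormal basis of the Gaussian $L^2$ space [17].

This proves (a) for states with the same $\sigma$. If the permutations differ, only arrays with two equal rows contribute to the inner product. Such arrays have probability at most $k^2/L\le Ce^{-cN}$, while each $F_{\mathbf p}$ is bounded by a power of $N$. This completes (a).

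For (c), fix $i$ with $2^{i/d}>w$. On $\{W\le w\}$ we have $\nu^\alpha_\Lambda\le w$, and $\nu_Q^\alpha=0$ for $Q\in\mathcal Q_i$. By Section 2.2, each vector of this space is a polynomial of bounded degree in the variables $Y^\alpha(1_Q)$. In each replica these sum to zero, so we omit one box.

The remaining variables have a nonsingular limiting covariance. The limiting Gram matrix of their monomials is therefore nonsingular, and unit vectors have bounded coefficients. It is enough to approximate each of finitely many monomials. The squared distance of a monomial from the span in (c) converges to the corresponding Gaussian quantity. That quantity tends to zero as $E_1\to\infty$, by completeness of the Wick products. This proves (c).

### B.2 Time Evolution

#### A norm bound

Fix a layer and call its bonds dimers. Let $\omega$ be the product state on all replicas in which each qubit is occupied with probability $\rho$. It commutes with every $G^{\otimes k}$. Call an operator *centered* if it has zero mean in $\omega$.

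Consider a sum $Z=\sum_{\phi\in\mathcal F}Z_\phi$, where $\mathcal F$ is a set of maps from $\{1,\dots,n\}$ to the dimers. Suppose each $Z_\phi$ conserves the charge of each replica and has operator norm at most $b$. Suppose also that it is a linear combination of tensor products of centered operators, one on each dimer in the image of $\phi$. We claim that, in $\mathcal K$,
$$\|Z\|\le C_n\,b\,|\mathcal F|^{1/2}.\tag{16}$$

For the norm $\mathrm{tr}(\omega Z^\dagger Z)^{1/2}$ this holds because terms with different images are orthogonal, and each image arises boundedly often. To pass to fixed charge, divide the dimers into $4n$ nearly equal groups. Split $Z$ according to the groups containing $\phi(1),\dots,\phi(n)$. Each of these $(4n)^n$ pieces acts on $s\le N/2$ sites.

On those sites, in one replica, the fixed charge measure has density
$$\frac{\Pr[\mathrm{Bin}(N-s,\rho)=r-j]}{\Pr[\mathrm{Bin}(N,\rho)=r]}$$
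with respect to the product measure, at a configuration with $j$ particles. By (1) and Stirling's formula this is at most $C$. This proves (16).

Let $\mathbf F[f_1,\dots,f_n]$ be a tensor product of $F$'s, with each argument $f_j$ assigned to a replica $\alpha_j$. Grouping points by their dimers gives
$$\mathbf F[f]=N^{-n/2}\sum_\phi\prod_{e\in\mathrm{im}\,\phi}O_{e,\phi^{-1}(e)}[f],\qquad O_{e,\mathcal I}[f]=\sum\prod_{j\in\mathcal I}f_j(x_j)z^{(\alpha_j)}_{x_j}.$$
The last sum is over points $x_j\in e$ that are distinct within each replica. Each factor is centered. So (16) gives
$$\|\mathbf F[f]\|\le C\prod_j\|f_j\|_\infty .\tag{17}$$

#### One layer

Suppose $|f_j|\le1$ and each $f_j$ changes by $O(1/\ell)$ across a dimer. Write $f_j=\bar f_j+f'_j$, where $\bar f_j$ is the average over each dimer. Expand $O_{e,\mathcal I}[f]$ in the $f'_j$.

The term with no $f'$ is a function of the dimer charge in each replica, so $P_e$ fixes it. Terms with one $f'$ are odd under the swap, so $P_e$ annihilates them. The other terms are $O(\ell^{-2})$ and are absent when $|\mathcal I|=1$. Also, $P_e$ maps centered operators to centered operators.

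It follows that only non-injective maps $\phi$ contribute to $(\prod_eP_e)\mathbf F[f]-\mathbf F[\bar f]$. There are $O(N^{n-1})$ of them. Each contributes a term of operator norm $O(N^{-n/2}\ell^{-2})$. By (16),
$$\Big\|\Big(\prod_eP_e\Big)\mathbf F[f]-\mathbf F[\bar f]\Big\|\le C\ell^{-2}N^{-1/2}.\tag{18}$$

#### Many layers

The successive averages of a plane wave factorize over directions. In one direction, the first average sends $e^{i\theta x}$ to $\cos(\theta/2)e^{i\theta c(x)}$, where $c(x)$ is the midpoint of the dimer containing $x$. Each later average in that direction replaces $c(x)$ by the new midpoint and multiplies by $\cos\theta$.

Here $\theta=O(1/\ell)$, so the hypotheses of (18) hold at every layer. Fix $T$. After $t\le T\ell^2$ steps, the wave with momentum $p$ equals $e^{-4\pi^2|p|^2t/\ell^2}$ times the original wave, up to a uniform error $O_T(1/\ell)$. Summing (18) over layers and using (17) and multilinearity,
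$$\|M^t\Psi-e^{-\varepsilon(\Psi)t/\ell^2}\Psi\|\le C_T\big(N^{-1/2}+\ell^{-1}\big)\qquad(t\le T\ell^2).$$

If $\varepsilon(\Psi)=0$, then $\Psi$ is exactly invariant. Otherwise, since $M$ is a contraction, both terms on the left have norm at most $e^{-4\pi^2T}+o(1)$ for all $t>T\ell^2$. As $T$ is arbitrary, this proves (b). ∎

## References

[1] H. Gharibyan, M. Hanada, S. H. Shenker and M. Tezuka, *Onset of random matrix behavior in scrambling systems*, JHEP 07 (2018) 124, arXiv:1803.08050.

[2] V. Khemani, A. Vishwanath and D. A. Huse, Phys. Rev. X 8 (2018) 031057; T. Rakovszky, F. Pollmann and C. W. von Keyserlingk, Phys. Rev. X 8 (2018) 031058.

[3] A. J. Friedman, A. Chan, A. De Luca and J. T. Chalker, *Spectral statistics and many-body quantum chaos with conserved charge*, Phys. Rev. Lett. 123 (2019) 210603, arXiv:1906.07736.

[4] M. Winer and B. Swingle, *Hydrodynamic theory of the connected spectral form factor*, arXiv:2012.01436.

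[5] P. Diaconis and M. Shahshahani, *On the eigenvalues of random matrices*, J. Appl. Probab. 31A (1994) 49.

[6] S. N. Hearth, M. O. Flynn, A. Chandran and C. R. Laumann, *Unitary k-designs from random number-conserving quantum circuits*, arXiv:2306.01035.

[7] T. Yada, *Optimal scaling of unitary design formation in U(1)-symmetric random circuits: a bottleneck slower than charge transport*, arXiv:2609.39458.

[8] Z. Li, *Unstructured random circuits form unitary designs quickly*, arXiv:2612.28380.

[9] B. Bertini, P. Kos and T. Prosen, *Random matrix spectral form factor of dual-unitary quantum circuits*, Commun. Math. Phys. 387 (2021) 597.

[10] J. Quastel, Comm. Pure Appl. Math. 45 (1992) 623; P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. 3 (1993) 696.

[11] M. Correggi, A. Giuliani and R. Seiringer, *Validity of the spin-wave approximation for the free energy of the Heisenberg ferromagnet*, Commun. Math. Phys. 339 (2015) 279.

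[12] I. Marvian, *Restrictions on realizable unitary operations imposed by symmetry and locality*, Nature Physics 18 (2022) 283.

[13] D. Aharonov, I. Arad, Z. Landau and U. Vazirani, *The detectability lemma and quantum gap amplification*, STOC 2009; A. Anshu, I. Arad and T. Vidick, Phys. Rev. B 93 (2016) 205142.

[14] P. Diaconis and M. Shahshahani, Z. Wahrsch. Verw. Gebiete 57 (1981) 159; B. Sagan, *The Symmetric Group*, Springer, 2001.

[15] E. Størmer, J. Funct. Anal. 3 (1969) 48; R. L. Hudson and G. R. Moody, Z. Wahrsch. Verw. Gebiete 33 (1976) 343.

[16] A. Wald and J. Wolfowitz, Ann. Math. Statist. 15 (1944) 358; for the moment bounds, W. Hoeffding, J. Amer. Statist. Assoc. 58 (1963) 13.

[17] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
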